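\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Asynchronous Plurality Dynamics Can Elect the Wrong Alternative\\ with High Probability, Even in Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks whose agents choose among $q\ge3$ alternatives. Agents hold independent private signals, and the correct alternative is the most likely signal. In each round a random agent adopts the most common announcement among its neighbors, breaking ties by a private ranking headed by its signal. With two alternatives, no network makes a wrong majority more likely than a wrong signal, and Bahrani, Immorlica, Mohan and Weinberg conjectured that every tree ends in a correct majority with high probability.

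We prove that a third alternative, however rare, can reverse the outcome. Suppose that the correct alternative leads the runner-up by a sufficiently small margin, and that the other alternatives trail both but have positive total probability. Then there are bounded-degree trees in which, with probability $1-e^{-\Omega(n)}$, the process stabilizes with an absolute majority for the runner-up. For general graphs we find the exact threshold: some network produces a wrong majority with high probability if and only if signals are correct with probability less than $1/2$.
\end{abstract}

\section{Introduction}

Consider a town choosing among several proposals, one of which is best. Each resident has a private guess, and the best proposal is guessed more often than any other. If the town votes at once, the best proposal almost certainly wins. This is the Condorcet jury theorem, which holds for any number of alternatives~\cite{LG}. But residents talk before they vote, and they tend to adopt whichever view is most common among their friends. How much harm can this do?

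For two alternatives, the question has been studied through \emph{asynchronous majority dynamics}~\cite{FILW}. Agents begin with a private signal and no public opinion. They speak repeatedly in random order, each time siding with the majority of the neighbors who have spoken. The outcome depends on the network. A complete graph copies its first speaker, while sufficiently good bounded-degree expanders reach a correct consensus with high probability~\cite{FILW}. Bahrani, Immorlica, Mohan and Weinberg~\cite{BIMW} proved that preferential attachment trees and balanced trees end in a correct majority with high probability, and they conjectured the same for all trees.

These results rest on a guarantee that holds in every graph: an announcement is at least as likely to be correct as a private signal~\cite{MNT}. A bad network can waste information, but it cannot be biased against the truth. It is natural to expect the same with more alternatives. The update rule treats all alternatives alike, and an agent never abandons an alternative because it has gained support. The expectation is especially natural in trees, where an agent's neighbors are independent until the agent first speaks.

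This paper shows that the expectation is false. A population of pure conformists, with independent signals and a random speaking order, can choose a wrong alternative with probability tending to one, and this can happen in a tree.

\subsection{Our Results and Techniques}

The alternatives are $1,\dots,q$, alternative $1$ is correct, and signals have distribution $\mu$. Each agent breaks ties by a private ranking, with its signal first and the other alternatives in uniformly random order. We call the process \emph{asynchronous plurality dynamics}. For $q=2$ it is exactly the model of~\cite{FILW,BIMW}. The main theorem concerns a close race between two front-runners.

\begin{theorem}\label{thm:tree}
Let $q\ge3$, and let $\nu$ be a distribution with $1/2>\nu(1)=\nu(2)>\nu(c)$ for all $c\ge3$. There is a $\delta_0>0$ such that the following holds for every $\mu$ within total variation distance $\delta_0$ of $\nu$ that has $\mu(1)>\mu(2)$.

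There are constants $\Delta,\beta>0$ and, for every large $n$, an $n$-node tree of maximum degree at most $\Delta$ in which, with probability at least $1-e^{-\beta n}$, asynchronous plurality dynamics stabilizes with at least $(1/2+\beta)n$ nodes announcing the incorrect alternative $2$.
\end{theorem}

The condition $\nu(1)<1/2$ says only that some third opinion exists. It may be held by one agent in a million. In general graphs no close race is needed, and we can say exactly when a reversal is possible.

\begin{theorem}\label{thm:general}
Let $\mu$ be any signal distribution.
\begin{itemize}
\item If $\mu(1)\ge1/2$, then in every graph, with probability at least $\mu(1)$, at least half of the nodes end correct.
\item Suppose that $\max_a\mu(a)<1/2$. Fix $\varepsilon>0$ and any $j$ with $\mu(j)>0$, and let $J=\{a:\mu(a)=\mu(j)\}$. There are connected $n$-node graphs, with degrees bounded in terms of $\mu$ and $\varepsilon$, in which with probability $1-e^{-\Omega(n)}$ at least $(1-\varepsilon)n$ nodes end with an announcement in $J$.
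\end{itemize}
\end{theorem}

For example, if $\mu=(0.49,\,0.26,\,0.249,\,0.001)$, then some network leads $99\%$ of its agents to the last alternative. Measured by the accuracy of the signals alone, the threshold is already attained by trees.

\begin{corollary}\label{cor:threshold}
Let $q\ge3$ and $1/q<a<1$. There exist a distribution $\mu$ with $\mu(1)=a>\max_{c\ne1}\mu(c)$ and trees in which an incorrect alternative wins an absolute majority with probability $1-o(1)$ if and only if $a<1/2$.
\end{corollary}

Thus the tree conjecture of~\cite{BIMW} does not extend to any $q\ge3$. The conjecture itself concerns $q=2$, and we neither prove nor refute it. Theorem~\ref{thm:tree} uses the stated tie-breaking rule, and we do not estimate its constants. We leave open whether trees can reverse the vote when all incorrect signals are equally likely.

\paragraph*{Beyond Prior Tools.} A single plurality vote is monotone, but a composition of plurality votes need not be. Let $d(a,b,c)$ be the plurality of $a,b,c$ with weights $4,2,3$. It equals $b$ if $b=c$, and $a$ otherwise. Then
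\[
d\bigl(1,2,d(2,3,\mathbf 3)\bigr)=1,\qquad d\bigl(1,2,d(2,3,\mathbf 1)\bigr)=2,
\]
so one more vote for $1$ makes $1$ lose. Such an example says little about random signals, because the harmful effects of a vote compete with its helpful ones. In general graphs we can isolate the harmful effects by reading each signal many times, and Theorem~\ref{thm:general} then follows from a classical interpolation argument. In a tree, a signal reaches each node along one path. Every edge of that path carries influence in both directions, and we control neither the signals beside the path nor the order of updates.

\paragraph*{New Tools.} The main step is the construction of an \emph{inverter} (Section~\ref{sec:inverter}). This is a finite tree in which a late announcement of $1$ at one end shifts the opinion at the other end, in expectation, away from $1$ and toward $2$. Its core is a path of four nodes. To both ends we attach \emph{oscillators}, which are subtrees whose roots alternate unpredictably between the two front-runners for a long time (Section~\ref{sec:concepts}). This shaking sets off every irreversible chain reaction in the core before the input arrives. A short case analysis shows that every way of passing the input along faithfully is irreversible. One reversible reaction survives. It runs through a third alternative, and its effect has the opposite sign.

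The inverter works only on late inputs, and its effect is small. In Section~\ref{sec:branch} we put a chain of stars before it, which passes on almost exclusively late announcements, and a very large star after it, which multiplies the effect. In Section~\ref{sec:wrap} we attach many such branches to a hub. The hub learns the correct alternative from its leaves, and its branches then move the other way.

\subsection{Related Work}

\paragraph*{Bayesian and DeGroot Dynamics.} Rational agents who act in sequence can herd on a wrong choice~\cite{Ban,BHW}. Agents who average their opinions fail to learn when one of them keeps too much influence~\cite{GJ}. In both cases the failure comes from relying on a few signals. In our trees the final vote is concentrated, and it is concentrated on the wrong side.

\paragraph*{Majority Dynamics.} The closest works are~\cite{FILW,BIMW}. We borrow from them the argument that the center of a star keeps its first announcement~\cite{FILW}, and the idea that high-degree nodes block influence along a path~\cite{BIMW}. Mohan and Pra{\l}at~\cite{MP} analyze the same model on binomial random graphs; see~\cite{GS} for recent work on the synchronous version. Tamuz and Tessler~\cite{TT} ask whether the truth can be recovered from the final opinions by any method. Networks in which binary aggregation fails with constant probability appear in~\cite{Ber,MNT,FILW}. By the first part of Theorem~\ref{thm:general}, in our model the probability of a wrong binary majority never exceeds the error probability of one signal.

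\paragraph*{More Than Two Alternatives.} Mossel, Neeman and Tamuz~\cite{MNT} pose the aggregation problem for general $q$. They prove that synchronous plurality dynamics succeeds on good expanders when the initial lead is large enough. They also prove that sufficiently symmetric systems succeed if the map from signals to the winner is fair and monotone. Section~2.2 of their arXiv version remarks that this map inherits monotonicity from the update rule; the example above shows that for $q\ge3$ it need not. Sampling dynamics on the complete graph elect the initial plurality when its lead is large enough~\cite{BCN}. Auletta et al.~\cite{ACF,AFG} study how to promote an opinion by choosing the order of updates. Here only the network is chosen.

\paragraph*{Sources of the Techniques.} The oscillators exploit the noise sensitivity of iterated majority~\cite{BKS}, through a large-degree Gaussian limit in the spirit of~\cite{KM}. The effect of shaking resembles return-point memory in driven magnets~\cite{Set}. The operation $d$ is the dual discriminator of Fried and Pixley~\cite{FP}. Lemma~\ref{lem:formula} combines the known description of the relations that $d$ preserves~\cite{FP,CCJ} with the interpolation argument of Baker and Pixley~\cite{BP}.

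\section{Model and Preliminaries}\label{sec:prelim}

Each node $v$ of a finite graph independently draws a signal $X(v)\sim\mu$ and a ranking of $[q]$, with $X(v)$ first and the rest in uniformly random order. Its announcement at time $t$ is $C^t(v)\in[q]\cup\{\bot\}$, and $C^0(v)=\bot$. When $v$ updates, it finds the alternatives announced by the largest number of its neighbors and announces the one it ranks highest. In particular, it announces $X(v)$ if no neighbor has spoken.

Each node updates at the rings of an independent Poisson clock of rate one. The successive updating nodes are then independent and uniform, so the final announcements have the same law as in discrete time.

The process stabilizes almost surely, by the potential argument of~\cite{FILW}. Take the number of edges whose endpoints announce the same alternative, and subtract $1/q$ times the sum of the positions of the announcements in their owners' rankings. This quantity is bounded, and each change of an existing announcement raises it by at least $1/q$.

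\paragraph*{Notation for Trees.} Fix $\nu$ as in Theorem~\ref{thm:tree} and let $p=\nu(1)$. We write $+$ and $-$ for alternatives $1$ and $2$ and call them \emph{signs}. The other alternatives are \emph{spoilers}. We fix a spoiler $\circ$ with $\nu(\circ)>0$. Let $\sigma(\pm)=\pm1$, and let $\sigma=0$ on spoilers and on $\bot$. Under $\nu$ the process is symmetric in the two signs. Finally, put
\[
x(t)=\sqrt{1-e^{-t}}.
\]
If $\tau$ is the first ring of a clock, then $x(\tau)$ has density $2x$ on $[0,1]$. Also $e^{-t}/2\le1-x(t)\le e^{-t}$.

\subsection{Tools from Prior Work}

\begin{theorem}[\cite{MNT}]\label{thm:MNT}
If $f:\{0,1\}^n\to\{0,1\}$ is monotone and odd (complementing all inputs complements the output), and its inputs are independent bits of mean $a\ge1/2$, then $\E f\ge a$.
\end{theorem}

We also use the following standard facts. The second is Sheppard's formula and the third is the ballot theorem~\cite{Ren}.

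\begin{fact}\label{fact:anti}
A sum of $M$ i.i.d.\ symmetric $\{0,\pm1\}$-valued variables, each nonzero with probability $a$, takes any given value with probability $O(1/\sqrt{aM})$.
\end{fact}

\begin{fact}\label{fact:shep}
If $G,G'$ are centered and jointly Gaussian with correlation $\rho$, then $\E[\sgn G\,\sgn G']=\varphi(\rho):=\frac2\pi\arcsin\rho$.
\end{fact}

\begin{fact}\label{fact:ballot}
Order $a$ red and $b$ blue items uniformly at random, where $a>2b$. With probability $(a-2b)/(a+b)$, every nonempty prefix has more than twice as many red items as blue ones.
\end{fact}

\section{Key Concepts}\label{sec:concepts}

In this section and the next, signals have distribution $\nu$. We introduce two building blocks. The proofs are in Appendix~\ref{app:concepts}.

The first block is a node that listens to its neighbors once and then never changes its mind. A \emph{$B$-star} consists of a center with $B$ leaves. The center may have up to two further neighbors, called \emph{outside} neighbors. Let $\tau$ be the center's first ring, and let $N_a$ count the leaves with signal $a$ that ring before $\tau$. Put
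\[
Z=N_+-N_-+\theta,
\]
where $\theta=1/2$ if the center prefers $+$ to $-$, and $\theta=-1/2$ otherwise.

\begin{definition}
A star is \emph{regular} if $\min\{N_+,N_-\}\ge N_c+3$ for every spoiler $c$, and at least five leaves ring for the first time between the center's first and second rings. A regular star is \emph{rigid} if $|Z|>2$. For an integer $j$, a regular star is \emph{$j$-open} if $|Z+j|<1$.
\end{definition}

These events depend only on the clocks and rankings inside the star.

\begin{lemma}\label{lem:star}
Let $\kappa_B=2/\sqrt{\pi pB}$.
\begin{itemize}
\item The center of a regular star announces $\sgn(Z+S)$ at time $\tau$ and never changes. Here $S$ is the sum of $\sigma$ over the announcements of its outside neighbors at time $\tau$.
\item A $B$-star is irregular with probability $O(\ln B/B)=o(\kappa_B)$. This remains true if the margin $3$ in the definition is replaced by $5$.
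\item For fixed $j$, let $f_B$ be the density of the measure $\Pr[\text{the star is $j$-open},\ x(\tau)\in\cdot\,]$. Then $\int_0^1|f_B(x)/\kappa_B-1|\,dx\to0$ as $B\to\infty$.
\end{itemize}
\end{lemma}

So a rigid star ignores its outside neighbors, and a star fails to be rigid with probability $(2+o(1))\kappa_B$.

The second block is a long-lasting source of noise. Consider some sign-valued processes and a finite set $U$ of nodes. An \emph{instruction} specifies a node of $U$ and a sign for each process. A \emph{word} is a finite sequence of instructions. A word \emph{occurs} in a time interval if some consecutive rings of $U$ in that interval are by the specified nodes, in order, and at each of these rings the processes have the specified signs.

\begin{proposition}\label{prop:osc}
There are finite rooted trees $O_1,O_2,\dots$, called \emph{oscillators}, each with a \emph{nominal process} $\xi(t)$ determined by its own clocks and rankings, such that:
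\begin{itemize}
\item $\xi$ is $0$ before the root first rings and is a sign afterwards. It is eventually constant, and its final value is a uniform sign.
\item With probability at least $1-1/k$, $O_k$ is \emph{faithful}: from its first ring onward the root announces $\xi(t)$, whatever one additional neighbor of the root announces.
\item Fix a number of disjoint oscillators, a finite set $U$ of nodes outside them, a word $W$, a time $t_0$, and $\varepsilon>0$. There are $T$ and $k_0$ such that, whenever all the oscillators have index at least $k_0$, the word $W$ occurs for their nominal processes in $[t_0,T]$ with probability at least $1-\varepsilon$.
\end{itemize}
\end{proposition}

\section{Inverting an Announcement}\label{sec:inverter}

\begin{definition}
An \emph{inverter} has a \emph{core} path $u,v,w,z$. Each of $u$ and $z$ is joined to the roots of three oscillators of its own. Each of $v$ and $z$ is joined to the center of a $2$-star of its own, called its \emph{anchor}. The \emph{input} is one further neighbor of $u$.
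\end{definition}

Once the three nodes of an anchor agree, they never change, and we call the anchor \emph{frozen}. Fix the rankings of the core and the values of the frozen anchors, and let $\alpha$ be the value of $v$'s anchor.

A \emph{state} assigns an alternative to each core node. A \emph{move} chooses signs for the six oscillator roots and updates one core node, with the input silent. A state is \emph{recurrent} if it can be reached by moves from every state that can be reached from it. Every state can reach a recurrent state, and moves preserve recurrence.

The next lemma is the reason that the inverter works. In a recurrent state, an input of $+$ can never increase $\sigma$ at $z$.

\begin{lemma}\label{lem:recurrent}
Suppose that the anchors are frozen, the oscillator roots announce fixed signs, and the core is in a recurrent state in which no core node wants to change. Suppose that the input now announces $+$ forever. If $z$ is not announcing $+$, then $z$ never changes.
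\end{lemma}

\begin{proof}
We identify nodes with their announcements. The update rules in the core are as follows.
\begin{itemize}
\item $u$ always updates to a sign, and a move can give it either sign.
\item $v$ updates to the repeated value among $u,w,\alpha$ if there is one, and otherwise to its favorite of the three.
\item $w$ updates to whichever of $v,z$ it prefers.
\item A move can give $z$ either sign. Some sign always has two votes at $z$, so $z$ updates to a spoiler $c$ only if $w=c$.
\end{itemize}
Let the state be $(u_0,v_0,w_0,z_0)$ with $z_0\ne+$, and suppose that $z$ eventually changes. The first change must be at $u$, from $-$ to $+$. The second must be at $v$, to some $v_1\ne v_0$. Moving a vote from $-$ to $+$ can neither unseat $+$ nor elect $-$, so $v_0\ne+$ and $v_1\ne-$. Hence $u$ does not want to change back, and the third change must be at $w$.

We first claim that no spoiler $c\ne\alpha$ appears in the initial state. One of $v_0,v_1$ differs from $c$, and moves can bring $v$ to that value. Next give $z$ a sign and update $w$. Now no core node announces $c$, and no move can reintroduce it. By recurrence, $c$ was absent to begin with.

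We also have $w_0\ne\alpha$, since otherwise $v$ would ignore $u$. So $w_0$ is a sign. As $z$ does not want to change, $z_0$ is a sign too, and thus $z_0=-$. Since $w_0\in\{v_0,z_0\}$ and $v_0\ne+$, we get $w_0=-$, and then $v_0=-$. Therefore $\alpha\ne-$ and $v_1\in\{+,\alpha\}$. Since $w$ changes, it prefers $v_1$ to $-$.

Moves can now reach the state $(+,v_1,v_1,-)$, and from there only $+$, $-$ and $\alpha$ can appear. We show that no moves lead back to $v=w=-$, which contradicts recurrence.

\emph{Case one: $v_1=+$.} Either $\alpha=+$, or $+$ is $v$'s favorite among $+,-,\alpha$. In both cases $v$ updates to $+$ whenever $w=+$. While $v=w=+$, the node $z$ is a sign, so $w$ updates to $+$. Thus $v=w=+$ forever.

\emph{Case two: $v_1=\alpha$ is a spoiler.} Then $\alpha$ is $v$'s favorite among $+,-,\alpha$. If $w$ prefers $\alpha$ to $+$, then $v=w=\alpha$ forever. Otherwise $w$ ranks $-$ last among the three, so $w$ updates to $-$ only if $v=-$. Also $v$ updates to $-$ only if $w=-$. Neither can be the first to return to $-$.
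\end{proof}

An input of $+$ can, however, decrease $\sigma$ at $z$. With suitable rankings and with both anchors equal to $\circ$, it causes the reaction
\begin{equation}\label{eq:wave}
(-,-,-,+)\to(+,-,-,+)\to(+,\circ,-,+)\to(+,\circ,\circ,+)\to(+,\circ,\circ,\circ).
\end{equation}
The input splits the vote at $v$, the spoiler wins there, and it spreads to $z$, where it displaces $+$.

Let $h(s,t)=\E\,\sigma(C^t(z))$ when the input is silent before time $s$ and announces $+$ from then on. Put
\[
H(s)=\int_0^\infty h(s,t)\,dx(t).
\]
By Lemma~\ref{lem:star}, this is the average of $z$'s announcements to which a large star attached to $z$ would respond. The following proposition is proved in Appendix~\ref{app:inverter}.

\begin{proposition}\label{prop:inverter}
There are a choice of the six oscillators and constants $\gamma\in(0,1)$ and $s_0$ such that $H(s)\le-\gamma e^{-s}$ for all $s\ge s_0$.
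\end{proposition}

We fix this inverter from now on, and put $x_*=x(s_0)<1$.

\section{Delaying and Amplifying}\label{sec:branch}

\begin{definition}
A \emph{branch} consists of $B$-stars with centers $r_1,\dots,r_m$ (the \emph{relays}), the inverter, and an $L$-star with center $y$. They are joined to one another, and to an external node called the \emph{hub}, along the path
\[
\text{hub}\;\text{--}\;\underbrace{r_1\;\text{--}\;\cdots\;\text{--}\;r_m}_{\text{relays}}\;\text{--}\;\underbrace{u\;\text{--}\;v\;\text{--}\;w\;\text{--}\;z}_{\text{core}}\;\text{--}\;y .
\]
The \emph{score} of a set of nodes is the number whose final announcement is not $-$, minus the number whose final announcement is $-$.
\end{definition}

A negative score means an absolute majority for $-$. Regular relays can pass on the hub's announcement only if they first ring in the order $r_1,\dots,r_m$. For large $m$ this makes $r_m$ speak late, as the inverter requires. It also means that the branch listens to the hub mostly at early times, and influences the hub mostly at late times. The natural scale for the score is
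\[
\Lambda=L\kappa_L\lambda,\qquad\text{where }\lambda=\kappa_B^m/m!.
\]
For fixed $m$ and $B$, this grows like $\sqrt L$.

\begin{proposition}\label{prop:branch}
For every $m\ge2$ there is a $B$ such that for all sufficiently large $L$ there is a $\delta_0>0$ with the following property. Let $\mu$ be within distance $\delta_0$ of $\nu$, with $\delta=\mu(+)-\mu(-)>0$. Then for every $t>0$, writing $x=x(t)$:
\begin{itemize}
\item If the hub is silent before $t$ and announces $+$ from then on, the score $V^+(t)$ of the branch satisfies
\[
\E V^+(t)\le\Lambda\Bigl(-\frac{\gamma(1-x)^{m+1}}{m+1}+2x_*^m+2^{-m}\Bigr).
\]
\item There is a random variable $V^*(t)$, determined by the clocks and rankings of the branch and bounded uniformly in $t$, that is at least the score of the branch whenever the hub is silent before $t$. It satisfies $\E V^*(t)\le\Lambda\bigl(8(1-x)^m+2^{-m}\bigr)$.
\item If the hub is silent up to time $t$, then $|\E\,\sigma(C^t(r_1))|\le\delta\Lambda\bigl(8x^m+2^{-m}\bigr)$.
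\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:branch}.

\section{Wrapping Up: Trees and General Graphs}\label{sec:wrap}

All proofs for this section are in Appendix~\ref{app:wrap}.

\subsection{Trees with an Incorrect Majority}

\begin{definition}
A \emph{block} consists of a hub joined to $K$ branches and to $AK$ leaves, where $A=\lceil10\cdot2^{-m/2}\Lambda\rceil$.
\end{definition}

The value of $A$ balances two needs. The hub must have enough leaves to learn the correct sign from them, whatever its branches suggest. But these leaves will copy the hub, so there must be too few of them to offset the branches. There is room for both because, in units of $\Lambda$, the early influence of a branch on the hub is exponentially small in $m$, while the hub's influence on the branch is only polynomially small.

\begin{proposition}\label{prop:block}
There are $m,B,L$ and $\delta_0>0$ such that, for every $\mu$ within distance $\delta_0$ of $\nu$ with $\mu(+)>\mu(-)$, the following holds for all large $K$. There is a bounded random variable $Y$ with $\E Y<0$, determined by the clocks and rankings of the block, such that the score of the block is at most $Y$ in every graph where at most two edges leave the block, all at the hub.
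\end{proposition}

Theorem~\ref{thm:tree} follows by joining the hubs of many blocks in a path.

\subsection{General Graphs}

A \emph{formula} is a function built from variables by composing the weighted plurality $d$ from the introduction.

\begin{lemma}\label{lem:formula}
Let $\max_a\mu(a)<1/2$, and let $J$ be as in Theorem~\ref{thm:general}. For every $\varepsilon>0$ there is a formula whose value on independent samples from $\mu$ lies in $J$ with probability at least $1-\varepsilon$.
\end{lemma}

To prove the second part of Theorem~\ref{thm:general}, we represent each variable by a clique, which herds on a single signal, and each gate by a group of nodes. Most of the population consists of leaves that copy the output group.

\appendix

\section{Omitted Proofs From Section~\ref{sec:concepts}}\label{app:concepts}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Leaves that ring before $\tau$ announce their signals. In a regular star both signs therefore beat every spoiler at time $\tau$, and the center announces $\sgn(Z+S)$. Among the leaves, this sign trails the other by at most two. While the center keeps it, leaves change only to it. By the second ring it leads every other alternative by at least three among the leaves, and two outside neighbors can never overturn this lead.

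For the second bullet, condition on $x=x(\tau)$. Each difference $N_\pm-N_c$ has mean $(p-\nu(c))Bx^2$ and variance at most $Bx^2$. By Chebyshev's inequality it is less than $5$ with probability $O(\min\{1,1/(Bx^2)\})$. Integrating against $2x\,dx$ gives $O(\ln B/B)$. Next, the number $\ell$ of leaves that have not rung by $\tau$ is uniform on $\{0,\dots,B\}$. Given $\ell$, the number of these that ring before the center's second ring is uniform on $\{0,\dots,\ell\}$. It is less than five with probability at most $\E[5/(\ell+1)]=O(\ln B/B)$.

For the third bullet, the second allows us to ignore regularity. Given $x$, the difference $N_+-N_-$ is a sum of $B$ i.i.d.\ symmetric $\{0,\pm1\}$-valued variables of variance $2px^2<1$, and it is independent of $\theta$. For either value of $\theta$, exactly two of its values give $|Z+j|<1$. By the local central limit theorem, their total probability is $(1+o(1))/(x\sqrt{\pi pB})$. Multiplying by the density $2x$ gives $(1+o(1))\kappa_B$. By Fact~\ref{fact:anti} this product is $O(\kappa_B)$ uniformly in $x$, so dominated convergence applies.
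\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Let $S_{0,M}$ be an $M$-star rooted at its center. Its nominal process equals $\sgn Z$ from the root's first ring onward. For $k\ge1$, let $S_{k,M}$ be a root joined to the roots of $M$ copies of $S_{k-1,M^4}$, and let $\Sigma(t)$ be the sum of their nominal processes. At each ring $t$ of the root, the nominal process of $S_{k,M}$ is reset to $\sgn(\Sigma(t)+\theta)$, where $\theta=\pm1/2$ records the root's preference between the signs. By induction these processes are symmetric and eventually constant. This gives the first bullet for each of these trees.

\paragraph*{Faithfulness.} We show by induction that, for fixed $k$, the tree $S_{k,M}$ is unfaithful with probability $O(M^{-1/3})$. For $k=0$ it is enough that the star be rigid. For $k\ge1$ it is enough that all $M$ subtrees be faithful and that $|\Sigma(t)|\ge2$ at every ring of the root. The first condition fails with probability $M\cdot O(M^{-4/3})$.

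For the second condition, note that the tree has polynomially many nodes in $M$. So for some $t^*=O(\ln M)$, with probability at least $1-1/M$, every node rings in each of the $k$ equal parts of $[0,t^*]$. The nominal processes then become constant level by level, and $\Sigma$ is constant after $t^*$. The root's clock is independent of $\Sigma$. By Fact~\ref{fact:anti}, the second condition fails with probability at most
\[
\frac1M+\Pr[|\Sigma(t^*)|\le1]+\int_0^{t^*}O\Bigl(\frac1{x(t)\sqrt M}\Bigr)dt=O\Bigl(\frac{\ln M}{\sqrt M}\Bigr).
\]

\paragraph*{Correlations.} For $0<s\le t$, let $\rho_k(s,t)$ be the limit as $M\to\infty$ of the correlation between $\xi(s)$ and $\xi(t)$ in $S_{k,M}$. We have $\E\,\xi(t)^2=x(t)^2$ and $\rho_0(s,t)=x(s)/x(t)$. Suppose that $\rho_k$ exists, and condition on the clock of the root of $S_{k+1,M}$. By the central limit theorem, the nominal values at finitely many rings converge in law to the signs of a centered Gaussian vector with correlations $\rho_k$. By Fact~\ref{fact:shep}, the limit $\rho_{k+1}$ exists and
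\begin{equation}\label{eq:rec}
\rho_{k+1}(s,t)=\rho_0(s,t)\,\E\,\varphi\bigl(\rho_k(s',t')\bigr).
\end{equation}
Here $s'$ and $t'$ are the last rings before $s$ and $t$ of a clock conditioned to ring before $s$. In particular, $0\le\rho_k\le\rho_0$.

We claim that $\rho_k(s,t)\le0.99$ whenever $s\le k+2$ and $t\ge s+1$. If $s\le2$, then $\rho_k(s,t)\le x(2)/x(3)<0.96$. Now suppose that the claim holds for $k$, and let $2<s\le k+3$. With probability at least $(1-e^{-1})^2e^{-1}>0.14$, the clock rings in $(s-2,s-1]$ and in $(t-1,t]$ but not in $(s-1,s]$. In that case $s'\le k+2$ and $t'\ge s'+1$. So~\eqref{eq:rec} gives
\[
1-\rho_{k+1}(s,t)\ge0.14\,(1-\varphi(0.99))>0.14\cdot0.09>0.01,
\]
which proves the claim.

Let $R(g)=\sup_{t-s\ge g}\limsup_k\rho_k(s,t)$. This function is nonincreasing, and $R(1)\le0.99$. If $t-s\ge2g$, then $t'-s'\ge g$ with probability at least $1-e^{-g}$. By~\eqref{eq:rec} and Fatou's lemma, $R(2g)\le\varphi(R(g))+e^{-g}$. Since $\varphi(\rho)<\rho$ on $(0,1)$, it follows that $R(g)\to0$ as $g\to\infty$.

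Now set $O_k=S_{k+1,M_k}$, with $M_k$ large enough for two conditions. First, $O_k$ is unfaithful with probability at most $1/k$. Second, the joint law of the root's rings in $[0,k]$ and the nominal values at these rings is within total variation distance $1/k$ of the Gaussian limit above.

\paragraph*{Words.} Suppose that there are $D$ oscillators and that $W$ has length $\ell$. Fix a small $\eta>0$. Choose $g$ so large that every centered Gaussian vector of dimension $i\le2\ell$, with pairwise correlations in $[0,R(g)+1/g]$, takes each sign pattern with probability between $(1-\eta)2^{-i}$ and $(1+\eta)2^{-i}$.

Divide the time after $t_0$ into slots of length $g+2$, and group the slots into trials of $\ell$ consecutive slots. A trial \emph{succeeds} if the following hold in its $i$th slot, for each $i$:
\begin{itemize}
\item Every oscillator root rings exactly once, during the first unit of time, and its nominal process takes the sign required by the $i$th instruction.
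\item The only ring in $U$ is by the node of the $i$th instruction, during the second unit of time.
\end{itemize}
A successful trial is an occurrence of $W$. The requirements on ring times have some probability $a>0$ and are independent across trials. Put $b=a2^{-D\ell}$.

Fix a number $Q$ of trials, let $T$ be the time at which they end, and let $N$ count the successes. The required rings of each root are at least $g$ apart, and different oscillators are independent. Let the smallest index of the oscillators tend to infinity. By the choice of $g$ and Fatou's lemma,
\[
\E N\ge Qb(1-\eta)^D-o(1),\qquad \E N^2\le Q+Q^2b^2(1+\eta)^D+o(1).
\]
Hence $\Pr[N>0]\ge(\E N)^2/\E N^2\ge1-\varepsilon$ if we take $\eta$ small, then $Q$ large, and then $k_0$ large.
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:inverter}}\label{app:inverter}

\begin{proof}[Proof of Proposition~\ref{prop:inverter}]
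Call one of $u$'s oscillators \emph{short}. It will settle long before the other five. For $s\ge1$, let $\mathcal G_s$ be the event that all of the following hold:
\begin{itemize}
\item All six anchor nodes have signal $\circ$ and ring in $[0,1]$, while $v$ and $z$ do not ring in $[0,1]$.
\item The signals of $u,v,w,z$ are $-,\circ,-,\circ$. Moreover, $w$ prefers $\circ$ to $+$, and $z$ prefers $+$ to $-$.
\item The final nominal values are $(-,+,+)$ at $u$, with the short oscillator first, and $(-,+,+)$ at $z$.
\item The rings in $[s,s+1]$ include $u,v,w,z$ as a subsequence.
\end{itemize}
These four events are independent. So $\gamma_0=\Pr[\mathcal G_s]$ is positive, and it depends neither on $s$ nor on the choice of oscillators. Let $\varepsilon=\gamma_0/300$.

Regard moves as instructions, with $U$ the core. There is a single word $W_1$ that takes every state to a recurrent state, for every choice of core rankings and anchor values. To build it, go through these finitely many starting situations in turn. For each, append moves leading to a recurrent state from the state that the word so far produces. Let $W_2$ be the word, for the five oscillators other than the short one, that updates $u,z,w,v$ in this order with all five signs equal to $-$.

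The \emph{baseline} is the run in which the input is always silent. We make the following choices in order, so that each of the five events has probability at least $1-\varepsilon$.
\begin{enumerate}
\item Choose $t_0$ so that by time $t_0$ all core nodes and oscillator roots have rung and both anchors are frozen. An anchor freezes once both leaves ring between two consecutive rings of its center, so $t_0$ does not depend on the oscillators.
\item By Proposition~\ref{prop:osc}, choose $k_1\ge6/\varepsilon$ so that $W_1$ occurs after $t_0$ whenever all six indices are at least $k_1$. Let the short oscillator be $O_{k_1}$.
\item Choose $t_1\ge t_0$ so that the nominal process of the short oscillator is constant after $t_1$.
\item By Proposition~\ref{prop:osc}, choose $k_2\ge k_1$ so that $W_2$ occurs after $t_1$ when the other five oscillators are copies of $O_{k_2}$. This completes the inverter.
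\item Choose $s_0\ge1$ so that the baseline has stabilized by time $s_0$.
\end{enumerate}
Let $\mathcal B$ be the event that one of these five events fails or that some oscillator is unfaithful. Then $\Pr[\mathcal B]\le6\varepsilon$.

Fix $s\ge s_0$. Let $\Gamma(t)$ be the value of $\sigma(C^t(z))$ when the input announces $+$ from time $s$, minus its value in the baseline, with the same clocks and rankings. The baseline value has mean zero by symmetry, so $h(s,t)=\E\,\Gamma(t)$. Also $\Gamma(t)=0$ for $t<s$.

Suppose that $\mathcal B$ does not occur. After $t_0$ the baseline core evolves by moves, and these moves include $W_1$. So its final state, which is its state at time $s$, is recurrent. In both runs the anchors and the oscillator roots are constant after $s$. If $C^s(z)=+$, then trivially $\Gamma(t)\le0$. Otherwise $\Gamma(t)=0$ by Lemma~\ref{lem:recurrent}.

Suppose in addition that $\mathcal G_s$ occurs. Both anchors then equal $\circ$, and the short oscillator announces $-$ after $t_1$. In the baseline, $W_2$ sets the whole core to $-$. From then on $u,v,w$ remain $-$:
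\begin{itemize}
\item $u$ has two of its four votes for $-$, from $v$ and the short oscillator, and its signal is $-$;
\item $v$ has two of its three votes for $-$;
\item $w$ has one of its two votes for $-$, and its signal is $-$.
\end{itemize}
In the end $z$ sees two votes for each sign and one for $\circ$, so it announces $+$. The state at time $s$ is therefore $(-,-,-,+)$.

Now the input gives $+$ three of the five votes at $u$. Next $v$ sees $+,-,\circ$ and chooses $\circ$. Then $w$ sees $\circ,+$ and chooses $\circ$. Finally $z$ sees two votes each for $\circ$ and $+$, and chooses $\circ$. This is the reaction~\eqref{eq:wave}. At each stage no other core node wants to change, and the last state is stable. Hence $\Gamma(t)=-1$ for all $t\ge s+1$.

In all cases, $\Gamma(t)\le3\cdot\one[\mathcal B]\,\one[t\ge s]-\one[\mathcal G_s]\,\one[t\ge s+1]$. Therefore
\[
H(s)\le18\varepsilon\,(1-x(s))-\gamma_0\,(1-x(s+1))\le\Bigl(\frac{18}{300}-\frac1{2e}\Bigr)\gamma_0e^{-s}\le-\frac{\gamma_0}{10}\,e^{-s}.\qedhere
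\]
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:branch}}\label{app:branch}

\begin{proof}[Proof of Proposition~\ref{prop:branch}]
Fix $m$. Here $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $t$, by taking $B$ large, then $L$ large, and then $\delta_0$ small. It suffices to prove the three bounds with $o(1)$ in place of $2^{-m}$.

Once $B$ and $L$ are fixed, the branch is finite. Changing the signal distribution of each node by at most $\delta_0$ changes every probability by at most $\delta_0$ times the size of the branch. So we may estimate probabilities and expected scores under $\nu$. Let $n_0$ be the number of nodes of the branch other than the leaves of $y$. It does not depend on $L$, so $n_0=o(\Lambda)$. The leaves of $y$ all end in agreement with $y$.

\paragraph*{When the Relays Transmit.} Let $\tau_i$ be the first ring of $r_i$. Let $\mathcal F$ be the event that no relay is rigid and some relay is irregular. By Lemma~\ref{lem:star} and independence, $\Pr[\mathcal F]=o(\lambda)$. Let $\mathcal O$ be the event that $r_1,\dots,r_{m-1}$ are $0$-open and $r_m$ is regular but not rigid. Define
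\[
\mathcal D_t=\mathcal F\cup\bigl(\mathcal O\cap\{t<\tau_1<\dots<\tau_m\}\bigr),\qquad
\mathcal U_t=\mathcal F\cup\bigl(\mathcal O\cap\{\tau_m<\dots<\tau_1\le t\}\bigr).
\]
These events depend only on the relay stars. A regular star that is not rigid is either $1$-open or $(-1)$-open. So Lemma~\ref{lem:star} gives
\[
\Pr[\mathcal D_t]=2\lambda\bigl((1-x)^m+o(1)\bigr),\qquad\Pr[\mathcal U_t]=2\lambda\bigl(x^m+o(1)\bigr).
\]

Suppose that the hub is silent before $t$ and that $\mathcal D_t$ fails. We claim that the announcements of some relay do not depend on the hub, so that the same is true of everything beyond that relay. This is clear if some relay is rigid. Otherwise all relays are regular. Put $\tau_0=t$. If $\tau_i<\tau_{i-1}$ for some $i$, then $r_i$ makes its permanent announcement before its predecessor has spoken. If the rings are in increasing order, then some $r_i$ with $i<m$ is not $0$-open. It has $|Z|>1$, and $r_{i+1}$ is silent at time $\tau_i$, so $r_i$ announces $\sgn Z$. This proves the claim.

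The same argument applies in the other direction. If the hub is silent up to time $t$ and $\mathcal U_t$ fails, then $C^t(r_1)$ does not depend on the rankings in the star of $y$.

\paragraph*{The First Bullet.} Delete the star of $y$ for the moment, and compare the two runs in which the hub announces $+$ and $-$ from time $t$. By symmetry, $\E\,\sigma(C^{t'}(z))$ in the first run is half the expected difference between the runs.

Let $j=\sigma(C^{\tau_m}(u))$. Before $\tau_m$ the inverter follows its baseline, so $j$ is determined by $\tau_m$ and by the clocks and rankings of the inverter. Let $\mathcal P$ be the event that $t<\tau_1<\dots<\tau_m$, that $r_1,\dots,r_{m-1}$ are $0$-open, and that $r_m$ is $j$-open. Outside $\mathcal F\cup\mathcal P$, the relay $r_m$ behaves identically in the two runs. On $\mathcal P$, it announces the hub's sign from $\tau_m$ onward.

Condition on the clocks and rankings of the inverter, and apply Lemma~\ref{lem:star} for each of the three possible values of $j$. On $\mathcal P$, the density of $(x(\tau_1),\dots,x(\tau_m))$ is within $L^1$ distance $o(\lambda)$ of the constant $\kappa_B^m$ on $\{x<x_1<\dots<x_m<1\}$, uniformly in the conditioning. Define $\widetilde H$ by $\widetilde H(x(s))=H(s)$. In the run where the hub announces $+$, we obtain
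\[
\int_0^\infty\E\,\sigma(C^{t'}(z))\,dx(t')=\lambda\Bigl(\int_x^1m(a-x)^{m-1}\widetilde H(a)\,da+o(1)\Bigr).
\]
Proposition~\ref{prop:inverter} and the bound $H\le1$ give $\widetilde H(a)\le-\gamma(1-a)+2\cdot\one[a<x_*]$. So the integral on the right is at most $-\gamma(1-x)^{m+1}/(m+1)+2x_*^m$.

Now restore the star of $y$. Until the first ring $\tau_y$ of $y$, the rest of the branch evolves as above, independently of this star. A regular $y$ announces $\sgn(Z+i)$, where $i=\sigma(C^{\tau_y}(z))$. For each $i\in\{-1,0,1\}$, symmetry gives
\[
\E\bigl[\sgn(Z+i)\,\one[\text{regular}]\mid\tau_y\bigr]=i\,\Pr[0\text{-open}\mid\tau_y].
\]
By Lemma~\ref{lem:star}, the expected score of $y$ is $\kappa_L\bigl(\int\E\,\sigma(C^{t'}(z))\,dx(t')+o(\lambda)\bigr)$. The error is $o(\lambda)$ because $L$ is chosen after $B$. Multiplying by $L$ and adding $n_0$ proves the first bullet.

\paragraph*{The Second Bullet.} Let $V^\bot$ be the score when the hub is always silent. In that run the two signs are symmetric, and $y$ ends at a spoiler only if its star is irregular. So $\E V^\bot=o(\Lambda)$. Define
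\[
V^*(t)=V^\bot+2n_0+2L\cdot\one[\mathcal D_t]\cdot\one[y\text{ is not rigid}].
\]
A hub that is silent before $t$ can affect $y$ only if both indicators equal one, so $V^*(t)$ bounds the score. The indicators are independent, which gives $\E V^*(t)=\Lambda(8(1-x)^m+o(1))$.

\paragraph*{The Third Bullet.} Let $\bar\mu$ be $\mu$ with the two signs exchanged. Then $\E_\mu\sigma(C^t(r_1))=-\E_{\bar\mu}\sigma(C^t(r_1))$. The laws of one ranking under $\mu$ and $\bar\mu$ are at total variation distance $\delta$. Call a node \emph{pivotal} if changing its ranking alone can change $C^t(r_1)$. Passing from $\mu$ to $\bar\mu$ one node at a time gives
\[
|\E_\mu\sigma(C^t(r_1))|\le\delta\sum_i\Pr[\text{node $i$ is pivotal}].
\]
In each probability on the right, every node's signal distribution is $\mu$ or $\bar\mu$. Both are within $\delta_0$ of $\nu$, so we may again estimate under $\nu$.

Suppose that the star of $y$ is regular with margin $5$ and has $|Z|>4$. After one leaf's ranking is changed, the star is still rigid with the same sign, so none of its leaves is pivotal. By Lemma~\ref{lem:star}, this supposition fails with probability $(4+o(1))\kappa_L$. A pivotal leaf also requires the independent event $\mathcal U_t$. The sum is therefore at most
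\[
n_0+L\,(4+o(1))\kappa_L\cdot2\lambda\,(x^m+o(1))=\Lambda(8x^m+o(1)).\qedhere
\]
\end{proof}

\section{Omitted Proofs From Section~\ref{sec:wrap}}\label{app:wrap}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Let $\tau$ be the hub's first ring, and let $I=\{t:2^{-m/4}\le x(t)\le1/2\}$. For the $i$th branch, put $V_i=V_i^+(\tau)$ if $\tau\in I$, and $V_i=V_i^*(\tau)$ otherwise. Since $x(\tau)$ has density $2x$,
\[
\E(1-x(\tau))^{m+1}=\frac2{(m+2)(m+3)},\qquad
\E\bigl[(1-x(\tau))^m\,\one[\tau\notin I]\bigr]\le2^{-m/2}+2^{-m}.
\]
Provided that $A\le11\cdot2^{-m/2}\Lambda$, Proposition~\ref{prop:branch} gives
\begin{equation}\label{eq:negative}
A+\E V_i\le\Lambda\Bigl(-\frac{2\gamma}{(m+1)(m+2)(m+3)}+O\bigl(2^{-m/2}+x_*^m\bigr)\Bigr),
\end{equation}
where the implied constant is absolute. Choose $m>4$ so that the right side is negative, and take $B$ from Proposition~\ref{prop:branch}. Choose $L$ so large that this proposition applies, that $4\le A\le11\cdot2^{-m/2}\Lambda$, and that $A(p-\nu(c))>2$ for every spoiler $c$. Take $\delta_0$ from the proposition, and decrease it so that $A(\mu(+)-\mu(c))>1$ for every spoiler $c$. Now fix $\mu$.

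Condition on $\tau=t\in I$, and let $x=x(t)$. We show that, with probability tending to one as $K\to\infty$, the hub announces $+$ at time $t$ and never changes.

Split the hub's neighbors in the block into $K$ groups, each with one relay and $A$ leaves. At time $t$ the groups are i.i.d. In one group, the expected lead of $+$ over $-$ is at least
\[
A\delta x^2-\delta\Lambda(8x^m+2^{-m})\ge\delta\Lambda\,(10\cdot2^{-m}-9\cdot2^{-m})>0.
\]
The expected lead of $+$ over a spoiler $c$ is at least $x^2\bigl(A(\mu(+)-\mu(c))-1\bigr)>0$. By the law of large numbers, with probability tending to one, $+$ leads every other alternative by $\Omega(K)$ at time $t$.

For $s>0$, let $n_1(s)$ count the leaves of the hub that are not announcing $+$ at time $t$ and that ring in $(t,t+s]$. Let $n_2(s)$ count the relays adjacent to the hub that ring in $(t,t+s]$. As long as the hub keeps announcing $+$, each lead at time $t+s$ is at least its value at time $t$ plus $n_1(s)-2n_2(s)$. Since $A\ge4$ and $x\le1/2$,
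\[
\E n_1(s)\ge\tfrac34AK(1-e^{-s})\ge2\,\E n_2(s).
\]
By the Glivenko--Cantelli theorem, with probability tending to one, $n_1(s)-2n_2(s)\ge-o(K)$ for all $s$ at once. All the leads then exceed two forever, and two outside neighbors cannot move the hub.

We have found an event $\mathcal H$, determined inside the block, on which the hub announces $+$ from $\tau$ onward. By dominated convergence, $\Pr[\tau\in I,\ \mathcal H\text{ fails}]\to0$. Let $b=O(K)$ be the size of the block, and put
\[
Y=1+AK+\sum_{i=1}^KV_i+2b\cdot\one[\tau\in I,\ \mathcal H\text{ fails}].
\]
The score of the block is at most $Y$ in every case. Moreover, $\E Y=K(A+\E V_1)+o(K)$, which is negative for large $K$ by~\eqref{eq:negative}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Fix a block from Proposition~\ref{prop:block}, of size $b$. Join the hubs of $\lfloor n/b\rfloor$ copies in a path, and extend this path by fewer than $b$ extra nodes to obtain a tree on $n$ nodes. Its maximum degree does not depend on $n$. Its score is at most $b+\sum_iY_i$, where the $Y_i$ are i.i.d., bounded, and have negative mean. By Hoeffding's inequality there is a $\beta>0$ such that, for large $n$, the score is at most $-2\beta n$ with probability at least $1-e^{-\beta n}$. In that case at least $(1/2+\beta)n$ nodes end at alternative $2$.
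\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Let $S$ be the support of $\mu$. Choose $\eta>0$ smaller than $\min_{a\in S}\mu(a)$, than $1/2-\max_a\mu(a)$, and than half of every gap between distinct values of $\mu$. Let $D\subseteq S^N$ consist of the vectors in which every $a\in S$ has frequency within $\eta$ of $\mu(a)$. For large $N$, the set $D$ has probability at least $1-\varepsilon$. For $\mathbf a\in D$, let $F(\mathbf a)$ be the first entry of $\mathbf a$ that lies in $J$. We find a formula that agrees with $F$ on $D$.

First consider two vectors $\mathbf a,\mathbf b\in D$. Let $R\subseteq S^2$ be the set of pairs $(g(\mathbf a),g(\mathbf b))$ over all formulas $g$. It contains every $(a_i,b_i)$, so it meets every row and every column of $S^2$. It is also closed under applying $d$ in each coordinate. Suppose that it contains $(r,c)$ and $(r,c')$ with $c\ne c'$. For every $(r'',c'')\in R$, it then contains
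\[
\bigl(d(r'',r,r),\,d(c'',c,c')\bigr)=(r,c'').
\]
So a row with two elements of $R$ is full. The same holds for columns.

If no row or column is full, then $R$ is the graph of a permutation that maps $\mathbf a$ to $\mathbf b$ entry by entry. By the choice of $\eta$, this permutation preserves $\mu$, and hence $J$. The first entry in $J$ therefore has the same position in both vectors, and a single variable agrees with $F$ on both.

Otherwise we may assume by symmetry that some row $r$ is full. More than half of the positions have $a_i\ne r$, so $b_i$ takes at least two values on these positions. The two corresponding columns each contain two elements of $R$ and are full. Then every row is full, and $R=S^2$. Again some formula agrees with $F$ on both vectors.

Now induct on the size of a subset $D'\subseteq D$. If $|D'|\ge3$, pick three of its elements, and let $g_i$ be a formula that agrees with $F$ on $D'$ except possibly at the $i$th of them. At each element of $D'$, at least two of the $g_i$ agree with $F$. So $d(g_1,g_2,g_3)$ agrees with $F$ on all of $D'$.
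\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the first part, run binary majority dynamics with the same clocks, giving $v$ a correct signal exactly when $X(v)=1$. We claim that a node that is correct in the binary process announces $1$ in the plurality process. Consider an update that is correct in the binary process. By induction, in the plurality process alternative $1$ has at least as many votes as all the others combined, and equality is possible only if $X(v)=1$. So the node announces $1$.

Now fix the clocks. Consider the event that more than half of the nodes end correct in the binary process, or that exactly half do and these include a designated node. Its indicator is an odd monotone function of the binary signals. By Theorem~\ref{thm:MNT}, the event has probability at least $\mu(1)$.

For the second part, take a formula from Lemma~\ref{lem:formula} with error probability $\varepsilon/8$. Since $d(a,a,a)=a$, we may assume that it has at least one gate. Number the gates $1,\dots,r$ so that each comes after its arguments and gate $r$ is the output. For a large integer $g$, build the following connected graph.
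\begin{itemize}
\item Each variable in the formula is represented by a clique of $\lceil g^{3/2}\rceil$ nodes.
\item Gate $i$ is represented by a group of $10k_i$ nodes, where $k_i=10g\cdot100^{r-i}$. Choose disjoint sets of $4k_i$, $2k_i$ and $3k_i$ nodes from the cliques or groups of its first, second and third arguments. Join every node of group $i$ to all three sets.
\item Each node of the output group has $g$ leaves attached.
\end{itemize}
We also allow two outside edges at the output group. The groups have $O(g)$ nodes in total. So the $100g^2$ leaves form a $1-O(g^{-1/2})$ fraction of the graph.

Fix a clique, and order its nodes together with all group nodes by their first rings. By Fact~\ref{fact:ballot}, with probability $1-O(g^{-1/2})$, every nonempty prefix has more than twice as many clique nodes as group nodes. On this event the first clique node announces its signal. By induction, every later update in the clique repeats that announcement. The event depends only on the clocks. So, given that it holds for all cliques, their announcements are independent samples from $\mu$.

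Outside its three sets, a node of group $i$ has fewer than $k_i$ neighbors. A vote with weights $4k_i,2k_i,3k_i$ is always won by at least $k_i$. By induction on $i$, in the final stable configuration each group announces the value of its gate, and the leaves copy the output group. Hence, for large $g$, there is an event of probability at least $1-\varepsilon/4$, determined inside this graph, on which at least a $1-\varepsilon/4$ fraction of its nodes end in $J$.

Fix such a $g$. Join copies of the graph in a path through their output groups, and add a bounded number of nodes to reach size $n$. The events for different copies are independent, and Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $a\ge1/2$, apply the first part of Theorem~\ref{thm:general}. If $a<1/2$, let $\nu(1)=\nu(2)=a$ and $\nu(c)=(1-2a)/(q-2)$ for $c\ge3$. Since $a>1/q$, we have $0<\nu(c)<a$. Obtain $\mu$ by moving a sufficiently small amount of probability from alternative $2$ to alternative $3$, and apply Theorem~\ref{thm:tree}.
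\end{proof}

\end{document}
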